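# The Computational Power of Simple Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis proved that the minimal automaton of a regular language can be learned in polynomial time from positive examples drawn according to the conditional Solomonoff-Levin distribution. Since this distribution is not computable, further examples may still be useful once the target is known. We determine what they are worth when the distribution is specified, as usual, up to a constant factor. Our main result is that *the functions of an infinite regular target which can be computed in polynomial time from simple positive examples are exactly those computable in polynomial space*. For instance, a smallest nondeterministic automaton for the target can be learned in polynomial time. For targets of exponential growth, examples and quantifier alternations are polynomially equivalent resources, and a constant number of examples gives exactly the polynomial hierarchy.

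**Keywords:** grammatical inference, simple examples, Kolmogorov complexity, regular languages, polynomial space, alternation

## 1. Introduction

Learning models charge separately for examples and for computation. Examples are supposed to identify the target, and the learner is supposed to do the rest. This separation is doubtful in the model of learning from simple examples (Li & Vitányi, 1991; Denis, D'Halluin & Gilleron, 1996). There, a string $y$ is drawn with probability about $2^{-K(y\mid r)}$, where $r$ represents the target, and the programs that produce examples have no time limit.

Simple examples are known to replace teaching sets and queries (Parekh & Honavar, 1997; Castro & Guijarro, 2000). Denis (2001) showed that the positive ones suffice to find the minimal DFA of a regular language. Suppose that his algorithm has finished and that the learner keeps drawing examples. It already knows which words belong to the target. *What else can it find out?*

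To our knowledge, this question has not been studied. The closest work concerns algorithms which may ask whether strings of their choice are Kolmogorov random.

- Such queries suffice to decide PSPACE in polynomial time (Allender et al., 2006b), and even $\mathrm{EXP}^{\mathrm{NP}}$ (Hirahara, 2020b).
- Allender et al. (2006a) proposed to study what can be done for every reference machine. Allender, Friedman and Gasarch (2013) then obtained upper bounds for decidable sets: PSPACE for nonadaptive queries and EXPSPACE for adaptive ones. They build a reference machine by playing a game, following Muchnik and Positselsky (2002). We borrow this idea in Section 6.
- Hirahara (2020a) decided the exponential hierarchy in exponential time with nonadaptive queries. He also characterized exponential-time symmetric alternation by reductions to dense sets of random strings. Our Theorem 4 is an analogue of the latter result.

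Our learner asks no queries and sees only words of the target, whose frequencies are meaningful only up to a constant factor. Its power can nevertheless be determined exactly. For infinite regular targets and polynomial running time, we prove the following.

1. *The functions computable from simple positive examples are those computable in polynomial space.*
2. For targets of exponential growth, $s^{O(1)}$ examples have the same power as $s^{O(1)}$ alternations.
3. Denis's proof uses two principles: simple strings are frequent, and frequent strings are simple. If only the first is assumed, PSPACE is replaced by the symmetric alternation class $S_2^P$.

The learner accepts a claim when it is supported by a simple transcript that answers every simple question. The difficulty is that this test is circular. The questions that refute all transcripts of some complexity seem to need a slightly higher complexity, and the transcript that answers them a higher one still. We close the circle with a counting argument: a large tree of transcripts can be refuted, while it is being enumerated, with far fewer questions than it has nodes.

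The model is given in Section 3. Section 4 recovers simple strings from positive examples, and Section 5 uses them to solve games. Section 6 gives the converse simulation. The main results are proved in Section 7.

## 2. Preliminaries

### 2.1. Deterministic finite automata

We follow the notation of Denis (2001). Let $\Sigma=\{0,1\}$. The set $R(L)$ consists of the codes of all DFAs for $L$, minimal or not. The code of the trimmed minimal DFA is $r_L$, and its length is at least the number of states.

*Unless otherwise stated, $L$ is an infinite regular language, $r\in R(L)$ and $x=r_L$.* Note that $x$ is computable from $r$.

From $x$ we can compute in polynomial time strings $w,\sigma,w'$, with $\sigma$ nonempty, such that $w\sigma^*w'\subseteq L$. We call $L$ *rich* if some state of its trimmed minimal DFA carries two loops $\sigma_0,\sigma_1$ that begin with different letters. Then $w\{\sigma_0,\sigma_1\}^*w'\subseteq L$ for suitable $w,w'$. Richness can be tested, and these strings found, in polynomial time. The rich languages are the regular languages of exponential growth.

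### 2.2. Kolmogorov complexity

Let $K$ be prefix complexity (Li & Vitányi, 2008). For an integer $B\ge1$, put
$$\omega_r(y)=2^{-K(y\mid r)},\qquad S_r(B)=\{y\in\Sigma^*\mid \omega_r(y)\ge 1/B\}.$$
The set $S_r(B)$ can be enumerated from $r$ and $B$. It has fewer than $B$ elements, since $\sum_y\omega_r(y)<1$.

We use the conditional Coding Theorem in the following form. If $m_r(y)\ge0$ is lower semicomputable from $(r,y)$ and $\sum_y m_r(y)$ is bounded independently of $r$, then $m_r\le c\,\omega_r$ for a constant $c$.

**Lemma 1.** *Fix an algorithm which, on input $(r,\gamma)$, computes an integer $B\ge1$ and then enumerates at most $B$ strings. For every sufficiently large power of two $\gamma$ and for every $r$, these strings belong to $S_r(\gamma B)$.*

**Proof:** Describe such a string by a self-delimiting code for $\log\gamma$, followed by its index written on $\lceil\log B\rceil$ bits. This takes $\log B+2\log\log\gamma+O(1)$ bits, which is at most $\log(\gamma B)$ for large $\gamma$. □

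Each of our constructions applies this lemma to finitely many algorithms, all of which receive $\gamma$ as an input. A single value of $\gamma$ therefore suits them all.

### 2.3. Games and complexity classes

A *game with $n$ rounds* is a formula
$$\forall u_1\exists v_1\cdots\forall u_n\exists v_n\ \ \phi(v_0,u_1,v_1,\dots,u_n,v_n),$$
where $\phi$ is a Boolean circuit and all variables range over strings of one length. A value of $v_0$ is an *opening*. It is *winning* if it makes the formula true.

Let FPSPACE be the class of functions of polynomial output length that are computable in polynomial space. We use three standard facts (Chandra, Kozen & Stockmeyer, 1981).

- Alternating polynomial time equals PSPACE.
- If $f\in\mathrm{FPSPACE}$, one can compute from $x$ in polynomial time a game whose only winning opening is $f(x)$, suitably padded.
- The same holds with $O(s)$ rounds if $f$ is Boolean and is computed in alternating polynomial time with at most $s$ alternations, where $s\geq 1$ is computable in polynomial time. The opening selects the formula for $f$ or for its negation.

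A set $P$ belongs to $S_2^P$ (Canetti, 1996; Russell & Sundaram, 1998) if there is a polynomial-time predicate $V$ such that, for certificates $y,y'$ of a fixed polynomial length,
$$x\in P\Rightarrow\exists y\,\forall y'\ V(x,y,y')=1,\qquad x\notin P\Rightarrow\exists y'\,\forall y\ V(x,y,y')=0.$$

## 3. Computing from simple positive examples

Let $\mu_r$ be the restriction of $\omega_r$ to $L$, normalized. These are the positive admissible distributions of Denis.

**Theorem 1** (Denis, 2001). *There is an algorithm which, given $\delta>0$, a bound $l$ on the size of a nonempty regular language $L$, and examples drawn from $\mu_r$ for any $r\in R(L)$, outputs $r_L$ with probability at least $1-\delta$. It runs in time polynomial in $l$ and $1/\delta$.*

As $K$ is defined only up to an additive constant, we allow a constant factor in the probabilities.

**Definition 1.** A *source* $\nu$ assigns a distribution $\nu_r$ on $L$ to every $L$ and every $r\in R(L)$.

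- It is *generous* if there is a constant $c$ such that $\nu_r(y)\ge\omega_r(y)/c$ for all $L$, $r$ and $y\in L$.
- It is *faithful* if, moreover, $c$ can be chosen so that $\nu_r(y)\le c\,\omega_r(y)$.

These notions do not depend on the reference machine. For every reference machine, the source $\mu$ is faithful (Denis, 2001, Lemma 2).

**Definition 2.** A function $f$ is *computable from $\nu$* if there is a probabilistic polynomial-time algorithm with the following property. For every $L$ and $r\in R(L)$, given $x=r_L$ and independent examples from $\nu_r$, it outputs $f(x)$ with probability at least $2/3$.

As in Denis's paper, the algorithm may depend on the constants of the source. Examples are read from left to right and may be abandoned when they are too long. A *property* is a set of codes $r_L$, identified with its characteristic function.

## 4. Listing the simple strings

Once $x$ is known, the learner can list simple strings whether or not they belong to $L$. To cover sparse targets such as $0^*$, we use polynomial reconstruction (Ar et al., 1998; Sudan, 1997).

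**Lemma 2.** *Let $\nu$ be generous, and let the positive integers $\ell,B$ be computed from $(x,\gamma)$ by a fixed algorithm. For every sufficiently large power of two $\gamma$, there is a procedure $\mathrm{List}(\ell,B)$ which runs in time polynomial in $|x|,\ell,B$ and, with probability at least $9/10$, returns a set $\hat S$ such that*

1. *$S_r(B)\cap\Sigma^{\le\ell}\subseteq\hat S$;*
2. *$\hat S\subseteq S_r(\gamma^5B)$, if $\nu$ is faithful.*

*If $L$ is rich, the procedure draws $90\gamma^4B^2$ examples.*

**Proof:** Take $\gamma\ge\max(c,8)$ and put $A=3\gamma^3B$. We associate with each $y=y_1\cdots y_j\in\Sigma^{\le\ell}$ a set $W(y)$ of $p$ words of $L$.

- If $L$ is rich, let $p=1$ and $W(y)=\{w\sigma_{y_1}\cdots\sigma_{y_j}w'\}$. These sets are pairwise disjoint.
- Otherwise, let $p$ be the least prime greater than $2A\ell$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and put
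$$P_y(X)=X^j+\sum_{i=1}^j y_iX^{i-1},\qquad W(y)=\{w\sigma^{ap+P_y(a)}w'\mid a\in\mathbb F_p\}.$$
Two distinct such sets share at most $\ell$ words.

Let $\theta=1/(\gamma^2Bp)$. The procedure draws $q=90/\theta^2$ examples and discards those too long to lie in any $W(y)$. It forms the set $H$ of remaining words that were drawn at least $2\theta q/3$ times, and returns
$$\hat S=\{y\in\Sigma^{\le\ell}\mid W(y)\subseteq H\}.$$

*Running time.* The rich case is immediate. In the other case, regard a word $w\sigma^{ap+b}w'$ of $H$, with $0\le a,b<p$, as the point $(a,b)$. We have $|H|\le3/(2\theta)<p^2/(4\ell)$. Linear algebra therefore gives a nonzero polynomial $Z(X,Y)$ that vanishes on these points, of degree less than $p/2$ in $X$ and less than $p/(2\ell)$ in $Y$. If $y\in\hat S$, then $Z(X,P_y(X))$ has $p$ roots and degree less than $p$. So $Y-P_y(X)$ divides $Z$. We find $\hat S$ by factoring $Z$, in time polynomial in $p$, and checking the candidates.

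*Accuracy.* By Chebyshev's inequality, the probability that the empirical frequency of some word differs from its probability by more than $\theta/3$ is at most
$$\sum_{y\in L}\frac{9\nu_r(y)}{q\theta^2}=\frac1{10}.$$
Suppose that this does not happen.

*First inclusion.* The union of the $W(y)$ for $y\in S_r(B)\cap\Sigma^{\le\ell}$ is enumerable and has at most $Bp$ elements. By Lemma 1 it lies in $S_r(\gamma Bp)$. Each of its words thus has probability at least $\theta$ and belongs to $H$.

*Second inclusion.* Every word of $H$ has probability at least $\theta/3$, so faithfulness gives $H\subseteq S_r(Ap)$. Hence $\hat S$ lies in the enumerable set
$$G=\{y\in\Sigma^{\le\ell}\mid W(y)\subseteq S_r(Ap)\}.$$
We claim that $|G|<2A$. In the rich case this follows from disjointness. In the other case, any $2A$ of the sets $W(y)$ together contain at least $2Ap-2A^2\ell>Ap$ words. Lemma 1 now gives $G\subseteq S_r(2A\gamma)\subseteq S_r(\gamma^5B)$. □

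## 5. Solving games from simple positive examples

Fix a game with $n$ rounds.

**Definition 3.** A *question* is a sequence $(u_1,\dots,u_j)$ of universal moves, with $1\le j\le n$. An *answer* to it is a sequence $(v_1,\dots,v_j)$ of existential moves. A *transcript* is an opening followed by a finite list of questions with their answers. Its *initial segments* keep the opening and truncate the list.

A transcript is *coherent* if

- whenever two of its questions agree on their first $j$ moves, so do their answers;
- each of its questions of length $n$, together with its answer and the opening, satisfies $\phi$.

It is *false* if its opening is not winning.

Coherence can be tested in polynomial time and passes to initial segments.

Let $T$ be false and coherent. The universal player can win against its opening. Let him always choose the first move that preserves his win. If his moves so far form a prefix of a question of $T$, then $T$ supplies a well-defined reply, and the play continues. By coherence, $T$ cannot supply all $n$ replies. The play therefore stops at a question, which we denote by $\pi(T)$. By construction:

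- **(a)** $\pi(T)$ is not a prefix of any question of $T$.
- **(b)** If $T'$ is an initial segment of $T$, then $\pi(T')$ is a prefix of $\pi(T)$.

Here and below, prefixes are counted in moves and need not be proper.

The next lemma is the main step. Its last count resembles the analysis of the binomial transforms of Bentley and Saxe (1980).

**Lemma 3.** *Let $\mathcal T$ be a finite set of coherent transcripts, closed under initial segments. Let $T_1,\dots,T_J\in\mathcal T$ be false, and put $z_j=\pi(T_j)$. Suppose that $z_i$ is a question of $T_j$ whenever $i<j$. Then, for every integer $d\ge1$,*
$$J\le(n+1)^d+|\mathcal T|/d .$$

**Proof:** Let $i<j$. By (a), $z_j$ is not a prefix of $z_i$. In particular the $z_i$ are distinct. Let $e(i,j)$ be the shortest prefix of $z_j$ that is not a prefix of $z_i$, and put
$$D_i=|\{e(i,j)\mid j>i\}|.$$

Let $T_{ij}\in\mathcal T$ be the shortest initial segment of $T_j$ that contains the question $z_i$. Its last question determines $i$. By (a) and (b), $\pi(T_{ij})$ is a prefix of $z_j$ but not of $z_i$. So $e(i,j)$ is the shortest prefix of $\pi(T_{ij})$ that is not a prefix of $z_i$. Thus $T_{ij}$ determines the pair $(i,e(i,j))$, and
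$$\sum_iD_i\le|\mathcal T|.$$
At most $|\mathcal T|/d$ indices therefore satisfy $D_i\ge d$.

To count the other indices, consider the prefix tree of $z_1,\dots,z_J$. The *date* of a node is the largest $j$ such that the node is a prefix of $z_j$. Siblings have distinct dates. The *rank* of a node is the number of its siblings with a later date. A node is determined by the sequence of ranks on the path leading to it.

Suppose that a node on the path to $z_i$ has a sibling of later date $j$. Then $j>i$, and this sibling is $e(i,j)$. Hence the ranks on the path to $z_i$ sum to at most $D_i$. There are at most $n(n+1)^{d-1}$ sequences of nonnegative integers with length between $1$ and $n$ and sum at most $d-1$. So at most $(n+1)^d$ indices satisfy $D_i<d$. □

**Proposition 1.** *Let $\nu$ be faithful. Suppose that a game with $n=n(x)$ rounds and at least one winning opening is computed from $x$ in polynomial time. Then a winning opening can be found from $x$ and $\nu_r$ in polynomial time, with probability at least $4/5$. If $L$ is rich, $(n+1)^{O(1)}$ examples suffice.*

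**Proof:** Encode questions and transcripts as strings. Let $\gamma$ be a sufficiently large power of two, and consider the following algorithm.

> **Algorithm $\mathcal G$**
>
> **Input:** $x$
>
> 1. Let $d=2\gamma^{12}$ and $M=2(n+1)^d$.
> 2. Let $\ell$ be a polynomial bound on the lengths of the questions and of the transcripts with at most $\gamma^6M$ questions.
> 3. Let $\hat Q$ be the set of questions in $\mathrm{List}(\ell,\gamma M)$.
> 4. Let $\hat S=\mathrm{List}(\ell,\gamma^7M)$.
> 5. Find a coherent transcript $T\in\hat S$ which contains every question of $\hat Q$ and has all its initial segments in $\hat S$.
>
> **Output:** the opening of $T$

Since $\gamma$ is constant, the running time is polynomial. For rich $L$, the algorithm draws $O(M^2)$ examples. With probability at least $4/5$, both calls satisfy the conclusions of Lemma 2. We assume that they do.

*Step 5 finds a transcript.* Given $r$ and $\gamma$, compute by exhaustive search a winning opening and a winning strategy for it. Enumerate the questions in $S_r(\gamma^6M)$. As each appears, append it to a transcript, with the answer given by the strategy.

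The resulting transcript is coherent and contains every question of $\hat Q$. This process enumerates its initial segments, of which there are at most $\gamma^6M$. By Lemma 1 they lie in $S_r(\gamma^7M)$, hence in $\hat S$.

*The transcript found is not false.* Let $\mathcal T$ be the set of coherent transcripts whose initial segments all lie in $S_r(\gamma^{12}M)$. It is enumerable from $(r,\gamma)$, and $|\mathcal T|\le\gamma^{12}M$.

Enumerate questions $z_1,z_2,\dots$ as follows. Having produced $z_1,\dots,z_{j-1}$, search $\mathcal T$ for a false transcript $T_j$ that contains them all. If one is found, produce $z_j=\pi(T_j)$. By Lemma 3, the number of questions produced is at most
$$(n+1)^d+\gamma^{12}M/d=M.$$
So one of the searches runs forever, which means that no false transcript of $\mathcal T$ contains all the $z_j$.

By Lemma 1, the $z_j$ lie in $S_r(\gamma M)$, hence in $\hat Q$. The transcript $T$ found in Step 5 therefore contains them all. It also belongs to $\mathcal T$, because $\hat S\subseteq S_r(\gamma^{12}M)$. Hence $T$ is not false. □

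## 6. Simulating simple examples by games

A *tester* is a Boolean circuit $C$ whose inputs are random bits and $q\ge1$ examples, each truncated to a prescribed length. Its size $|C|$ counts its input bits as well as its gates. For a given $x$, any output bit of a polynomial-time algorithm is computed by a tester that can be built in polynomial time.

For a finite measure $m$ on $L$, write $|m|$ for its total mass and put $m(g)=\sum_ym(y)g(y)$. Let $F_\beta(m)$ be the probability that $C$ outputs the bit $\beta$ on examples drawn from $m/|m|$. Define
$$\|m-m'\|=\max_g|m(g)-m'(g)|,$$
where $g$ ranges over the constant $1$ and the functions obtained from $C$ by fixing all its inputs except one example. There are at most $4^{|C|}$ such functions. Call a word of $L$ *short* if its length is at most $|C|+|x|$.

The second part of the next lemma is the usual sampling argument for sparse strategies (Lipton & Young, 1994).

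**Lemma 4.**

1. *If $|m|,|m'|\ge1$, then $|F_\beta(m)-F_\beta(m')|\le2q\|m-m'\|$.*
2. *Let $\rho$ be a distribution on $L$ and let $N\ge2|C|/\epsilon^2$. There is a list of $N$ short words whose empirical distribution $\rho'$ satisfies $\|\rho-\rho'\|\le\epsilon$.*

**Proof:** For each $g$,
$$\left|\frac{m(g)}{|m|}-\frac{m'(g)}{|m'|}\right|\le|m(g)-m'(g)|+\bigl||m|-|m'|\bigr|\le2\|m-m'\|.$$
Replacing the $q$ examples one at a time gives the first claim.

For the second, draw $N$ words from $\rho$. By Hoeffding's inequality, the approximation fails with probability at most $2\cdot4^{|C|}e^{-2N\epsilon^2}<1$. Finally, every word of $L$ has the same truncation as some short word. □

Fix an effective numbering of the pairs $(C,\beta)$. We say that $r$ *names* the pair whose number is the number of inaccessible states of the DFA coded by $r$. For every $L$, each pair is named by some $r\in R(L)$.

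### 6.1. The chip game

Fix an integer $k\ge1$. Given $x$, $C$ and $\beta$, put
$$t=\lceil(100q)^{1/k}\rceil,\qquad\epsilon=t^{-k},\qquad N=2|C|/\epsilon^2 .$$
Thus $q\epsilon\le1/100$. A *chip* is a mass $\epsilon/N$ placed on a short word, and a *pile* is a finite sum of chips. Let $m_0$ be the pile of mass $1$ on the first word of $L$.

A position $(m,a,b)$ consists of a pile $m\ge m_0$ and two stocks of chips. The *defender* has a stock of mass $a$, and the *attacker* one of mass $b$. They move alternately, starting with the defender.

- The defender adds to $m$ a pile from his stock, possibly empty, so that $F_\beta(m)\ge3/5$ afterwards.
- The attacker adds one chip from her stock.

A player who cannot move loses. The game is finite, so its winner and a winning strategy are computable. A position is *safe* if the defender wins. Increasing $a$ or decreasing $b$ preserves safety.

**Lemma 5.** *Let $(m,a,b)$ be safe.*

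1. *For every pile $\Delta$ with $|\Delta|\le b$, the position $(m+\Delta,a,b-|\Delta|)$ is safe.*
2. *If $b'\le b$ and $(m,a',b')$ is not safe, then $a>a'$, and there is a pile $\Delta$ with $|\Delta|\le a'+b'$ such that $(m+\Delta,a-a',b-b')$ is safe.*

**Proof:** Returning chips from the pile to the defender's stock preserves safety, since he can put them back in his first move.

For the first claim, let the attacker play the chips of $\Delta$ against a winning strategy. Then return the defender's replies to his stock.

For the second, take a winning strategy for $(m,a,b)$. Since it does not win $(m,a',b')$, there is a play in which the attacker spends at most $b'$ and the strategy spends more than $a'$. The position after the defender's last move in this play is safe, as he may continue with an empty pile. Return all but a mass $a'$ of his chips to his stock, and let $\Delta$ consist of the chips of this play that remain. □

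### 6.2. The simulation

**Proposition 2.** *For every $k\ge1$, there are a faithful source $\nu^k$ and an alternating polynomial-time machine with the following property. Suppose that a tester $C$ outputs $\beta$ with probability at least $2/3$ under $\nu^k_r$, for every $r\in R(L)$. Then on input $(x,C)$ the machine accepts if and only if $\beta=1$. It makes $O(q^{1/k})$ alternations.*

**Proof:** *The source.* Let $r$ name $(C,\beta)$, and consider the corresponding chip game. Let $\nu^k_r$ be the normalization of
$$m_r=m_0+\omega_r|_L+\Delta_r,$$
where the pile $\Delta_r$ is defined as follows. If $(m_0,1,3^k)$ is safe, then $\Delta_r$ is empty.

Otherwise, compute a winning strategy for the attacker. Start with the pile $\tilde m=m_0$, enumerate $\omega_r|_L$ from below, and apply two rules whenever possible.

- If the mass enumerated and not yet treated is at least $\epsilon$, treat a portion of mass exactly $\epsilon$. To do so, find a pile of $N$ chips within distance $\epsilon^2$ of this portion, which exists by Lemma 4, and add it to $\tilde m$.
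- If $F_\beta(\tilde m)\ge3/5$, regard the chips added by the first rule since the attacker's last move as a move of the defender. Add the attacker's reply to $\tilde m$.

Let $\Delta_r$ consist of the attacker's chips. At most $1/\epsilon$ portions are treated, so the defender never exceeds his stock. Since the attacker's strategy is winning, she always has a reply. Hence $\tilde m$ eventually stops changing, and then $F_\beta(\tilde m)<3/5$.

The untreated mass is at most $\epsilon$, and the approximation errors sum to at most $\epsilon$. So $\|m_r-\tilde m\|\le2\epsilon$, and Lemma 4 gives
$$F_\beta(m_r)<3/5+4q\epsilon<2/3.\tag{1}$$

In both cases $m_r$ is lower semicomputable from $r$, and $1\le|m_r|\le3^k+2$. Thus $\nu^k$ is generous, and the Coding Theorem shows that it is faithful.

Now suppose that $(C,\beta)$ satisfies the hypothesis of the proposition. Then (1) fails for any $r$ that names this pair. Consequently $(m_0,1,3^k)$ is safe in the chip game of $(C,\beta)$.

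*The machine.* Two players, $1$ and $0$, make the existential and universal choices respectively. They build a pile $m$, starting from $m_0$, in $k$ phases. Put
$$a_j=t^{-j},\qquad b_j=3^{k-j}t^{-j}\qquad(0\le j\le k).$$
In phase $j$, for $1\le j\le k$, the players take turns. At each turn a player either passes or adds a pile of mass at most $2b_j$. Each may add at most $t$ piles during the phase, which ends after two consecutive passes.

We show that player $\beta$ can make $(m,a_j,b_j)$ safe at the end of phase $j$. By induction, $(m,ta_j,3tb_j)$ is safe at its beginning. The player maintains the following invariant, where $i$ and $i'$ count his additions and his opponent's:
$$i\le t-1\qquad\text{and}\qquad\bigl(m,\ (t-i)a_j,\ (3t-i-2i')b_j\bigr)\text{ is safe}.$$
Since $i'\le t$, the last component is always at least $b_j$.

The opponent's additions preserve the invariant, by Lemma 5(1). At his own turn, player $\beta$ passes if $(m,a_j,b_j)$ is safe. Otherwise Lemma 5(2) shows that $t-i>1$ and provides a pile of mass at most $a_j+b_j\le2b_j$ whose addition preserves the invariant. When the phase ends, he has passed on the current pile, so $(m,a_j,b_j)$ is safe.

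After the last phase, $(m,\epsilon,\epsilon)$ is safe. The defender can thus reach $F_\beta\ge3/5$ by adding a mass of at most $\epsilon$, and
$$F_\beta(m)\ge3/5-2q\epsilon\ge0.58.$$
The machine finishes by distinguishing $F_1(m)\ge0.58$ from $F_1(m)\le0.42$. This is a promise problem solvable in bounded-error probabilistic polynomial time, so two quantifiers suffice (Lautemann, 1983).

All piles have polynomially many chips, and there are $O(kt)=O(q^{1/k})$ turns. □

## 7. The power of simple positive examples

**Theorem 2.** *A function of infinite regular languages is computable from every faithful source if and only if it belongs to* FPSPACE.

**Proof:** If $f\in\mathrm{FPSPACE}$, apply Proposition 1 to the game whose only winning opening is $f(x)$.

Conversely, suppose that $f$ is computable from $\nu^1$. Its output has polynomial length. Each bit of the padded output is computed by a tester, and Proposition 2 determines this bit in polynomial space. □

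We can now return to the original model, in which the learner is not given the target.

**Corollary 1.** *For every reference machine and every $f\in\mathrm{FPSPACE}$, the value $f(r_L)$ is probably exactly learnable from simple positive examples of an infinite regular language $L$, in time polynomial in $l$ and $1/\delta$. In particular, a polynomial-time learner can*

1. *output an NFA with the least possible number of states for any infinite regular target;*
2. *decide whether any nonempty regular target is star-free.*

**Proof:** Obtain $r_L$ from Theorem 1 with error probability $\delta/2$. Then run the algorithm of Theorem 2 independently $O(\log(2/\delta))$ times and return the most frequent result.

A smallest NFA has at most $|r_L|$ states and can be found in polynomial space by exhaustive search with equivalence tests. Star-freeness belongs to PSPACE (Cho & Huynh, 1991), and finite languages are star-free. □

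Without examples, both problems are PSPACE-hard for a given DFA (Jiang & Ravikumar, 1993; Cho & Huynh, 1991).

**Theorem 3.** *Let $s=s(|x|)\ge2$ be polynomially bounded and computable in time polynomial in $|x|$. For a property $P$ of rich languages, the following are equivalent.*

1. *On rich targets, $P$ is computable from every faithful source with $s^{O(1)}$ examples.*
2. *$P$ is decidable in alternating polynomial time with $s^{O(1)}$ alternations.*

*In particular, a constant number of examples suffices for each faithful source if and only if $P$ belongs to the polynomial hierarchy.*

**Proof:** Proposition 2 with $k=1$ shows that the first statement implies the second. Proposition 1, applied to a game with $s^{O(1)}$ rounds, gives the converse. For the last assertion take $s=2$. □

The degree of Denis's polynomial does not depend on the reference machine, whereas the degree of $\mathcal G$ depends on the source. Removing this dependence would have a strong consequence.

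**Corollary 2.** *Suppose that $P$ is computable from every faithful source with $O(|x|^e)$ examples, where $e$ does not depend on the source. Then, for every $\alpha>0$, $P$ is decidable in alternating polynomial time with $O(|x|^\alpha)$ alternations. If $P$ is PSPACE-complete, this conclusion holds for every set in* PSPACE.

**Proof:** Apply Proposition 2 with $k\ge e/\alpha$. Since $\alpha$ is arbitrary, the conclusion is preserved by polynomial-time many-one reductions. □

Finally, we drop the assumption that frequent strings are simple. The argument is close to the treatment of succinct zero-sum games by Fortnow et al. (2008), and its last step follows Russell and Sundaram (1998).

**Theorem 4.** *A property of infinite regular languages is computable from every generous source if and only if it belongs to $S_2^P$.*

**Proof:** Let $P\in S_2^P$, with predicate $V$ and certificate length $\ell$. The first certificate that wins against all opposing ones is computable from $r$, so it lies in $S_r(\gamma)$ for large $\gamma$. Compute $\hat S=\mathrm{List}(\ell,\gamma)\cap\Sigma^\ell$. Accept if some $y\in\hat S$ satisfies $V(x,y,y')=1$ for all $y'\in\hat S$. The answer is correct whenever the winning certificate is listed.

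For the converse we define a source. Let $r$ name $(C,\beta)$. Put $\epsilon=1/(100q)$, and let $N$ be the least power of two that is at least $2|C|/\epsilon^2$. Identify lists of $N$ short words with their empirical distributions. Choose a list $\rho$ that minimizes $F_\beta(\mu_r+\rho)$, and put $\nu_r=(\mu_r+\rho)/2$. This source is generous.

Suppose that $P$ is computable from $\nu$. Let $C$ be the tester for $x$, let $\beta=P(x)$, and take $r$ naming $(C,\beta)$. By minimality, $F_\beta(\mu_r+\rho)\ge2/3$ for every list $\rho$. Lemma 4, applied to $\mu_r$, gives a list $\rho^*$ such that
$$F_\beta(\rho^*+\rho)\ge2/3-2q\epsilon>0.64\qquad\text{for every list }\rho.$$

Running $C$ on examples drawn from the union of two lists takes a random seed of polynomial length. Let a certificate consist of a list and $J$ seeds, with $J$ odd; an ill-formed certificate loses. Given two certificates, $V$ runs $C$ on the union of their lists with each of the $J^2$ bitwise sums of a seed from one and a seed from the other. It returns the majority answer.

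Give the side $\beta$ the list $\rho^*$ and $J$ random seeds. Against a fixed opposing list and a fixed opposing seed, a majority of the $J$ runs output $\beta$, except with probability $e^{-\Omega(J)}$. There are $2^{\mathrm{poly}(|x|)}$ such opposing pairs. For a polynomial $J$, some choice of seeds therefore succeeds against all of them, and hence against every certificate. So $P\in S_2^P$. □

### 7.1. Miscellaneous remarks

- Some restriction on the target is necessary. Once a language with a single word is known, its examples tell nothing more.
- The quantification over sources is also necessary. For any decidable property, a reference machine can reserve a one-bit program for the first or the second word of $L$, according to the answer, and lengthen all other programs by three bits. One example from $\mu_r$ then gives the answer with probability at least $4/5$.
- Our algorithms work for Denis's exact distributions $\mu_r$, for every reference machine. The upper bounds of Theorems 2 and 3 use the source $\nu^1$. It is the positive restriction of a universal enumerable semimeasure, but that semimeasure's values need not be powers of two. We do not know whether these upper bounds still hold if only the exact distributions $\mu_r$ are allowed.

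## 8. Conclusion

Simple positive examples supply computation as well as information about the target. For infinite regular languages they raise polynomial time to polynomial space, and for rich languages their number corresponds to the number of alternations. A polynomial time bound in this model should be read accordingly, since it does not prevent a learner from solving PSPACE-hard problems about its target.

Two quantitative questions remain. The first is the exact exponent relating examples to alternations, as a function of the constant of the source. Propositions 1 and 2 give estimates that are far apart. The second concerns finite targets, for which the power of the examples should depend on the number of words in the language.
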